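# THE LIMIT OF THE ORACLE PROPERTY IN CENSORED AND BINARY PARTITIONED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

We study minimax estimation of marginal effects in the quantile model $Y=\theta(X)+m(Z)+g(X)^TW+U$ when $Y$ is recorded only in a window of width proportional to $n^{-\kappa}$. This family runs from ordinary two-sided censoring ($\kappa=0$) to binary response ($\kappa=\infty$). We assume that the covariate density is bounded above and below, that one regressor moves the index across the window, and that $m$ is nonconstant. The error density is Lipschitz and positive at zero, but need not vary smoothly with the covariates. All rates hold up to logarithmic factors. When $(\theta,g)$ has smoothness at least one and $m$ has smoothness $s\ge d=\dim Z$, we find exactly those $\kappa$ for which ratios of marginal effects can be estimated as fast as if $m$ were known. Under the same conditions we find the minimax rate for $g(x_0)$ at every $\kappa$. For binary response we find the rate for the ratios at every smoothness. In the partially linear binary model it is $n^{-s/(3s+d)}$, even with independent regressors, so the cube-root rate is not uniformly attainable for any finite $s$.

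## 1. INTRODUCTION

Consider the quantile regression model

$$Y=\theta(X)+m(Z)+g(X)^TW+U,\qquad \Pr(U\le 0\mid X,W,Z)=\tau, \tag{1.1}$$

where $0<\tau<1$, $X$ is scalar, $W\in\mathbb R^p$, $Z\in\mathbb R^d$, and the three functions are unknown. The value of $Y$ is recorded if $-\Delta<Y\le\Delta$. Otherwise we learn only on which side of the window it fell. We ask how well the marginal effects of $X$ and $W$ at a point $x_0$ can be estimated from $n$ observations, and what it costs not to know $m$.

Christopeit and Hoderlein (2006) introduced this specification for conditional means, and Zhang (2017) took it to quantiles. It covers partially linear models (Chen and Khan, 2001; Lee, 2003), additive models (Horowitz and Lee, 2005) and varying coefficient models. Its attraction is that the dimension of $Z$ need not affect the rate for the marginal effects. Zhang derives one-dimensional rates for uncensored data. For two-sided censoring he follows Powell (1986) in discarding terms whose fitted quantile is censored, and he states that the rates are unchanged. That argument holds the window fixed, so it cannot tell how much censoring the conclusion tolerates. It also leaves out $\Delta=0$, where (1.1) is a semiparametric version of Manski's (1985) binary response model.

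We let $\Delta$ be proportional to $n^{-\kappa}$, so that about $n^{1-\kappa}$ outcomes are uncensored. Like a weak-instrument sequence, this is a device for approximating samples in which the uncensored share is small. Our conditions are stated in Assumptions 2.1 and 3.1–3.3. In particular, the heteroskedasticity is bounded but need not be smooth.

Let $\alpha$ be the smoothness of $(\theta,g)$ and $s$ that of $m$, and put

$$a=1/\alpha,\qquad b=d/s,\qquad \bar b=\max\{a,b\}.$$

Rates are minimax rates up to powers of $\log n$. The oracle property means that the rate is the same whether or not $m$ is known. There are three findings, of which the first two require $a,b\le1$.

First, ratios of marginal effects have the oracle property **if and only if**

$$b\le a\qquad\text{or}\qquad \kappa\le\frac{2(2+a-b)}{6+3a-b}. \tag{1.2}$$

Otherwise every estimator loses a power of $n$.

Second, observations whose conditional quantile is censored improve the rate. Trimming keeps about $n\Delta$ observations, which suggests the rate $(n\Delta)^{-\alpha/(2\alpha+1)}$ for the coefficient ratios. Under (1.2), the minimax rate is polynomially faster once $\kappa>1/(5+2a)$. We also determine the rate for $g(x_0)$ itself at every $\kappa$.

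Third, in binary response the coefficient ratios have the minimax rate $n^{-1/(3+\bar b)}$, for all $\alpha,s>0$. Even when $\theta$ and $g$ are known to be constant, the rate is $n^{-s/(3s+d)}$. A finite-dimensional coefficient thus inherits the rate of a $d$-dimensional nonparametric boundary.

The closest earlier results are of three kinds. In linear binary response, Kim and Pollard (1990) obtained the cube-root rate, and Horowitz (1992, 1993) found the optimal rates under additional smoothness. Krief (2014) used smoothing to treat the partially linear binary model, and Seo and Otsu (2018) analysed localized maximum score estimators. For a fixed censoring point, Newey and Powell (1990) derived the efficiency bound of the linear model, to which observations with a censored quantile contribute nothing. For uncensored mean regression, Wahl (2014) and van de Geer and Muro (2014) showed that one additive component can be estimated faster than another. We know of no earlier minimax analysis of (1.1) under a narrowing window, and of no earlier sharp lower bound for the partially linear binary model with nonsmooth heteroskedasticity.

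One of our lower bounds uses correlated priors, in the tradition of Robins et al. (2009) and Kennedy et al. (2024). Another matches many moments, as do Lepski, Nemirovski, and Spokoiny (1999) and Aronow and Lopatto (2026). Our perturbations must overlap, so the mixture likelihood does not factor over cells. We handle this with Barvinok's (2016) method for polynomials that have no zeros in a disc.

Section 2 constructs the estimator, and Section 3 gives the rates under censoring. Section 4 treats binary response, and Section 5 lists what remains open. Proofs follow the references.

## 2. ESTIMATION PROCEDURE

Let $V=(X,W,Z)$ take values in $[0,1]\times[-1,1]^p\times[0,1]^d$, with $p\ge2$ and $d\ge1$. Write $q(v)=\theta(x)+m(z)+g(x)^Tw$. The subscript in $w_-$ and $g_-$ deletes the first coordinate. Put $L=\log n$.

Fix $x_0\in(0,1)$ and an integer $0\le\nu<\alpha$. Let $\Theta=\Theta[q]$ stack $g(x_0)$ and the derivatives of $\theta$ and $g$ at $x_0$ of orders $1,\dots,\nu$. Zhang's parameter is the case $\nu=1$. The *relative effects* are

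$$\bar\Theta=\Theta/g_1(x_0).$$

Call a function $(\alpha,K)$-smooth if its derivatives of orders $0,\dots,j=\lceil\alpha\rceil-1$ are bounded by $K$, and those of order $j$ are Hölder with exponent $\alpha-j$ and constant $K$.

**Assumption 2.1.** The index belongs to the class $\mathcal Q$ defined by the following conditions.

(i) $\theta,g_1,\dots,g_p$ are $(\alpha,K)$-smooth, and $m$ is $(s,K)$-smooth.

(ii) $\int m=0$ and $\|m\|_2\ge1/K$.

(iii) $g_1\ge1/K$. Moreover, $q\le-1/K$ whenever $w_1=-1$, and $q\ge1/K$ whenever $w_1=1$.

For $|y|\le\Delta$, the indicator $I\{Y\le y\}$ is observed. It identifies the surface $\{q=y\}$, which is the graph $w_1=\gamma_y[q]$ of

$$\gamma_y[q]=A(x)+B(x)^Tw_-+H(x)M(z), \tag{2.1}$$

where

$$A=\frac{y-\theta}{g_1},\qquad B=-\frac{g_-}{g_1},\qquad H=-\frac{\|m\|_2}{g_1},\qquad M=\frac{m}{\|m\|_2}.$$

**Remark 2.1.** The term $H(x)M(z)$ determines $g_1$ up to one constant, so $\bar\Theta$ is identified even when $\Delta=0$. This uses the full model (1.1). If $m\equiv0$, multiplying $(\theta,g)$ by any positive function of $x$ preserves the sign of the index. If $g\equiv0$, so does replacing $(\theta,m)$ by $(\Psi(\theta),-\Psi(-m))$ for any increasing $\Psi$.

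Split the sample into three equal parts. The first stage estimates the surfaces (2.1) to accuracy

$$\delta=Ln^{-1/(3+\bar b)}.$$

Given a set $S$ of values of $(x,w_-,z)$ and a finite list of functions, the *fit on $S$* is the member $\gamma$ of the list that minimizes the maximum score criterion

$$\sum_i I\{(X_i,W_{-,i},Z_i)\in S\}\,\big(I\{Y_i\le y\}-\tau\big)\,I\{W_{1i}>\gamma(X_i,W_{-,i},Z_i)\}. \tag{2.2}$$

Let $\mathcal Q_n\subset\mathcal Q$ be a $\delta$-net in the supremum norm of the components, with $\log|\mathcal Q_n|\le C\delta^{-\bar b}$ (van der Vaart and Wellner, 1996, Thm. 2.7.1). Carry out steps (a) and (b) for each $y\in\{-\Delta,\Delta\}$, and then step (c).

(a) With the first subsample, fit the list $\{\gamma_y[q']:q'\in\mathcal Q_n\}$ on the whole domain. Denote the components of the fit by $(\check A,\check B,\check H,\check M)$.

(b) With the second subsample, fit $A'+B'^Tw_-+H'\check M$ on each bin of a regular partition in $x$ with mesh of order $\delta^{a}$. Also fit $\check A+\check B^Tw_-+\check HM'$ on each cube of a regular partition in $z$ with mesh of order $\delta^{1/s}$. The primed functions are polynomials of degree less than $\alpha$ or $s$, respectively. Their coefficients in the rescaled local variable run over a $\delta$-grid in a sufficiently large fixed cube. Assemble the fitted polynomials into $\hat\gamma_y=A'+B'^Tw_-+H'M'$.

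(c) Let $\tilde q\in\mathcal Q_n$ minimize $\max_{y=\pm\Delta}\|\gamma_y[\tilde q]-\hat\gamma_y\|_\infty$. Denote its components by $(\tilde\theta,\tilde m,\tilde g)$.

The second stage works on the strip $\{|\tilde q|\le\ell\}$, where $\ell\le1/K$. Replace the coordinate $w_1$ by $t=\tilde q(v)$. The strip then becomes a box, to which we give the uniform probability measure. Put

$$\rho=g_1/\tilde g_1,\qquad \bar\rho=\int_0^1\rho,\qquad \chi=\big(1,\ w_-^T,\ t-\tilde m(z)\big)^T.$$

Direct substitution gives

$$q=q_0\,t/\ell+q_1(x)^T\chi+q_2(z), \tag{2.3}$$

with

$$q_0=\ell\bar\rho,\qquad q_1=(\theta-\rho\tilde\theta,\ g_--\rho\tilde g_-,\ \rho-\bar\rho),\qquad q_2=m-\bar\rho\,\tilde m.$$

For a target accuracy $\epsilon$, let $\mathcal S$ be the space of functions $u=u_0t/\ell+u_1(x)^T\chi+u_2(z)$. Here $u_0$ is a scalar, and $u_1,u_2$ are piecewise polynomials of degrees less than $\alpha,s$ on regular partitions with meshes of order $\epsilon^a,\epsilon^{1/s}$. We require $u_2$ and the last coordinate of $u_1$ to integrate to zero. Let $\Pi$ be the orthogonal projection on $\mathcal S$, and let $\Pi(v,v')$ be its kernel.

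Choose a reference point $y(v)$ and a half-width $D$ in one of two ways:

- *Wide design:* $y(v)=t$, $\ell=\Delta/2$ and $D=\min\{\sqrt\epsilon,\Delta/2\}$.
- *Narrow design:* $y(v)=0$ and $D=\Delta$, with $\ell$ a tuning parameter.

In both designs the residual

$$\xi_i(u)=\tau-I\{Y_i\le y(V_i)\}-\frac{I\{|Y_i-y(V_i)|<D\}}{2D}\,\{u(V_i)-y(V_i)\} \tag{2.4}$$

is observed. Divide the third subsample into $\lceil C_*L\rceil$ batches of size $N\asymp n/L$, where $C_*$ is a large constant. Starting from $u^{(0)}=t$, iterate

$$u^{(k)}=u^{(k-1)}+\frac{c_*}{N\ell}\sum_{i\in\text{batch }k,\ |t_i|\le\ell}\Pi(\cdot,V_i)\,\xi_i(u^{(k-1)}),\qquad c_*=2^{-p}K^{-3}. \tag{2.5}$$

Put $\Lambda=\Theta[q]-\bar\rho\,\Theta[\tilde q]$. Since

$$(\theta,g)-\bar\rho(\tilde\theta,\tilde g)=(\theta-\rho\tilde\theta,\ 0,\ g_--\rho\tilde g_-)+(\rho-\bar\rho)(\tilde\theta,\tilde g), \tag{2.6}$$

$\Lambda$ is a known linear function, with bounded coefficients, of the derivatives of $q_1$ at $x_0$ up to order $\nu$. Let $\hat\Lambda$ be the same function of $u_1$ in the last iterate. Let $\hat\rho$ be $u_0/\ell$ truncated to $[K^{-2},K^2]$. We estimate $\bar\Theta$ by dividing $\Theta[\tilde q]+\hat\Lambda/\hat\rho$ by its first coordinate, the divisor being truncated below at $K^{-3}$.

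**Remark 2.2.** Residual (2.4) is a Newton linearization of the quantile score, of the kind used by Chen, Liu, and Zhang (2019) for uncensored data. The narrow design applies it at points whose quantile lies outside the window. There the side on which $Y$ falls measures the product of the index and the error density. The occasional uncensored outcome measures the density alone.

**Remark 2.3.** Recursion (2.5) is a linear stochastic approximation (see Polyak and Juditsky, 1992). Each batch is fresh, so its mean follows the population recursion exactly. This avoids the bias from inverting a noisy Gram matrix when there are few uncensored outcomes per parameter.

## 3. LARGE SAMPLE PROPERTIES

**Assumption 3.1.** The observations are i.i.d., and the density of $V$ lies between $1/K$ and $K$.

**Assumption 3.2.** Model (1.1) holds, and $U$ has a conditional density satisfying $f(u\mid v)\le K$, $f(0\mid v)\ge1/K$ and $|f(u\mid v)-f(u'\mid v)|\le K|u-u'|$.

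**Assumption 3.3.** $\Delta=n^{-\kappa}/(2K)$ for a fixed $\kappa\in[0,\infty]$, where $\kappa=\infty$ means $\Delta=0$.

Assumption 3.2 is of the kind customary since Powell (1986). Unlike Zhang (2017), we impose no continuity in $v$ on either density. The constant $K$ is fixed, and is taken larger than a number depending on $(\tau,p,d,\alpha,s)$.

Let $\mathcal P$ be the class of models satisfying Assumptions 2.1, 3.1 and 3.2, and define

$$\mathcal R(\Theta)=\inf_{\hat\Theta}\sup_{P\in\mathcal P}\mathrm E_P\|\hat\Theta-\Theta\|.$$

Define $\mathcal R(\bar\Theta)$ likewise. The oracle risk $\mathcal R^o$ allows the estimator to use the true $m$. We write $x_n\lessapprox y_n$ if $x_n\le L^Cy_n$ for some $C$ and all large $n$, and $x_n\approx y_n$ if this holds in both directions.

Put $\kappa_1=1/(5+2a)$ and

$$r_o(\kappa)=\begin{cases}(1-\kappa)/(2+a),&0\le\kappa\le\kappa_1,\\ 2/(5+2a),&\kappa_1\le\kappa\le2\kappa_1,\\ (1-\kappa/2)/(2+a),&2\kappa_1\le\kappa\le2/(3+a),\\ 1/(3+a),&\kappa\ge2/(3+a).\end{cases}$$

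Equivalently, $\epsilon_o=n^{-r_o(\kappa)}$ satisfies

$$n\,\epsilon_o^{2+a}\,\ell_o\asymp1,\qquad \ell_o=\epsilon_o+\Delta+\sqrt{\min\{\epsilon_o,\Delta\}}. \tag{3.1}$$

The quantity $\ell_o$ is the width of the informative strip of index values. In the four ranges it has order $\Delta$, $\sqrt{\epsilon_o}$, $\sqrt\Delta$ and $\epsilon_o$, respectively.

**THEOREM 3.1.** *Under Assumptions 2.1 and 3.1–3.3 with $\alpha\ge1$, for every $\kappa$,*

$$\mathcal R^o(\Theta)\approx\mathcal R^o(\bar\Theta)\approx n^{-(1-\nu a)r_o(\kappa)}.$$

The next theorem says exactly when this benchmark can be reached without knowing $m$. Define

$$\kappa^*=\frac{2(2+a-\bar b)}{6+3a-\bar b}.$$

**THEOREM 3.2.** *Let Assumptions 2.1 and 3.1–3.3 hold with $\alpha\ge1$ and $s\ge d$.*

*(i) If $b\le a$ or $\kappa\le\kappa^*$, then $\mathcal R(\bar\Theta)\approx n^{-(1-\nu a)r_o(\kappa)}$.*

*(ii) If $b>a$ and $\kappa>\kappa^*$, then for some $c>0$ and all large $n$,*

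$$n^{c}\,n^{-(1-\nu a)r_o(\kappa)}\le\mathcal R(\bar\Theta)\lessapprox n^{-(1-\nu a)/(3+b)}.$$

The boundary has a simple reading. Near $\kappa^*$, the informative strip contains about $n\Delta^{3/2}$ uncensored outcomes. Approximating $m$ to accuracy $\epsilon_o$ takes $\epsilon_o^{-b}$ parameters. The oracle property holds as long as there is one such outcome per parameter. For example, if $\alpha=4$ and $s=2d$, then $\kappa^*=0.56$, so the boundary lies at $n^{0.44}$ uncensored outcomes in the whole sample.

Passing from $\bar\Theta$ to $\Theta$ requires one more number, the scale. Its exponent is

$$r_{sc}(\kappa)=\begin{cases}(1-3\kappa)/2,&0\le\kappa\le1/5,\\ 1/5,&1/5\le\kappa\le2/5,\\ \max\{1-\kappa,0\}/3,&\kappa\ge2/5.\end{cases}$$

**THEOREM 3.3.** *Under the conditions of Theorem 3.2, for every $\kappa$,*

$$\mathcal R(\Theta)\approx\mathcal R(\bar\Theta)+n^{-r_{sc}(\kappa)}.$$

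*Moreover, $\mathcal R(\Theta)\to0$ if and only if $\kappa<1$.*

**COROLLARY 3.4.** *Suppose in addition that $(1-\nu a)/(3+\bar b)\ge1/5$. Then, for every $\kappa$,*

$$\mathcal R(\Theta)\approx n^{-\min\{(1-\nu a)r_o(\kappa),\ r_{sc}(\kappa)\}}.$$

*In particular, $g(x_0)$ has the oracle property if and only if $\kappa\le1/(4\alpha+3)$.*

The extra condition always holds for $\nu=0$. It holds for $\nu=1$ when $\alpha\ge4$ and $s\ge3d/2$, which covers the degrees of smoothness required by Zhang (2017).

## 4. BINARY QUANTILE REGRESSION

We now turn to binary response, and to censoring heavy enough that the relative effects have the same rate. No lower limit on smoothness is needed for the first two results.

**THEOREM 4.1.** *Let Assumptions 2.1 and 3.1–3.3 hold with any $\alpha,s>0$. Let $\kappa\ge(2+b)/(3+b)$, which includes $\Delta=0$. Then*

$$\mathcal R(\bar\Theta)\approx n^{-(1-\nu a)/(3+\bar b)}.$$

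Let $\mathcal R_{PL}$ be the minimax risk for $g/g_1$ in the partially linear subclass of $\mathcal P$, in which $\theta$ and $g$ are constant.

**THEOREM 4.2.** *Under the conditions of Theorem 4.1,*

$$\mathcal R_{PL}\approx n^{-s/(3s+d)}.$$

*The lower bound holds even if the covariates are known to be independent and uniform.*

This is the rate associated with estimating an $s$-smooth decision boundary over $d$ coordinates (compare Mammen and Tsybakov, 1999). In regular semiparametric problems, undersmoothing or an orthogonal score lets the coefficient converge faster than the nuisance function. Theorem 4.2 shows that here no method can improve on the nonparametric rate by a power of $n$.

The loss of the cube-root rate does not depend on discontinuous heteroskedasticity. It persists under Hölder continuity with a small exponent, which Zhang's Assumption 3.3 permits.

**PROPOSITION 4.3.** *Let $\Delta=0$, $0<\varrho\le1$ and $s\ge1+\varrho$. Restrict the partially linear subclass further by $|f(u\mid v)-f(u\mid v')|\le K\|v-v'\|^\varrho$. The minimax risk for $g/g_1$ is still at least*

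$$L^{-C}\,n^{-(1+\varrho)/\{2+b+1/(1+\varrho)\}}.$$

*If $\varrho\le d/(4s)$, this is polynomially larger than $n^{-1/3}$.*

## 5. CONCLUSION

With nonsmooth heteroskedasticity, censoring can undo the dimension reduction that motivates (1.1). For $\alpha\ge1$ and $s\ge d$, condition (1.2) says exactly when it does so for relative effects. In binary response, the harder of the two nonparametric components sets their rate.

Several questions remain open. When $b>a$ and $\kappa^*<\kappa<(2+b)/(3+b)$, we prove that the oracle property fails but do not determine the exact exponent for $\bar\Theta$. We do not know whether Proposition 4.3 is sharp. We have not determined logarithmic factors or limiting distributions. Finally, the estimator is built to establish rates: it uses $\alpha$, $s$ and $K$, and its first stage is an exhaustive search.

## REFERENCES

Aronow, P.M. & P. Lopatto (2026) Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

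Barvinok, A. (2016) *Combinatorics and Complexity of Partition Functions*. Springer.

Chen, S. & S. Khan (2001) Semiparametric estimation of a partially linear censored regression model. *Econometric Theory* 17, 567–590.

Chen, X., W. Liu, & Y. Zhang (2019) Quantile regression under memory constraint. *Annals of Statistics* 47, 3244–3273.

Christopeit, N. & S. Hoderlein (2006) Local partitioned regression. *Econometrica* 74, 787–817.

Horowitz, J.L. (1992) A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Horowitz, J.L. (1993) Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9, 1–18.

Horowitz, J.L. & S. Lee (2005) Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association* 100, 1238–1249.

Kennedy, E.H., S. Balakrishnan, J.M. Robins, & L. Wasserman (2024) Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

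Kim, J. & D. Pollard (1990) Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Krief, J.M. (2014) An integrated kernel-weighted smoothed maximum score estimator for the partially linear binary response model. *Econometric Theory* 30, 647–675.

Lee, S. (2003) Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory* 19, 1–31.

Lepski, O., A. Nemirovski, & V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Mammen, E. & A.B. Tsybakov (1999) Smooth discrimination analysis. *Annals of Statistics* 27, 1808–1829.

Manski, C.F. (1985) Semiparametric analysis of discrete response. *Journal of Econometrics* 27, 313–333.

Newey, W.K. & J.L. Powell (1990) Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

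Plackett, R.L. (1954) A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Polyak, B.T. & A.B. Juditsky (1992) Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 838–855.

Powell, J.L. (1986) Censored regression quantiles. *Journal of Econometrics* 32, 143–155.

Robins, J., E. Tchetgen Tchetgen, L. Li, & A. van der Vaart (2009) Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Scott, A.D. & A.D. Sokal (2005) The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118, 1151–1261.

Seo, M.H. & T. Otsu (2018) Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics* 46, 344–369.

van de Geer, S. & A. Muro (2014) The additive model with different smoothness for the components. arXiv:1405.6584.

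van der Vaart, A.W. & J.A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.

Wahl, M. (2014) A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Zhang, Z. (2017) Local partitioned quantile regression. *Econometric Theory* 33, 1081–1120.

## APPENDIX: Proofs

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the member of $\mathcal P$. We take $n$ large. Estimators are projected on a fixed ball containing the parameter, so events of probability at most $1/n$ are negligible.

We use two facts about a polynomial of bounded degree on a cube of side $h$. Its supremum norm is comparable to its root mean square, and its derivatives of order $j$ are at most $Ch^{-j}$ times that norm.

**LEMMA A.1.** *With probability at least $1-1/n$, the following bounds hold.*

*(i) $|q-\rho\tilde q|\lesssim\delta$ everywhere, and $|q-\tilde q|\lesssim\delta$ where $|\tilde q|\le\Delta$.*

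*(ii) $\|\rho-\bar\rho\|_\infty+\|m-\bar\rho\tilde m\|_\infty\lesssim\delta$.*

*(iii) $\|\Lambda\|+\|\bar\Theta[\tilde q]-\bar\Theta[q]\|\lesssim\delta^{1-\nu a}$.*

**Proof.** Fix $y=\pm\Delta$ and write $\gamma=\gamma_y[q]$. Then $|\gamma|\le1-1/(2K^2)$. By Assumption 3.2, $\Pr(Y\le y\mid V)-\tau$ has the sign and the order of magnitude of $\gamma-W_1$.

Let $|S|$ be the share of the volume occupied by $S$, and let $\|\cdot\|_S$ be the root mean square on $S$. Take a bounded candidate $\gamma'$ and put $e=\|\gamma'-\gamma\|_S$. Integrating over $w_1$ shows that the difference between the summands of (2.2) at $\gamma'$ and at $\gamma$ has mean $\asymp|S|e^2$ and second moment $\lesssim|S|e$.

For a list of size $N_0$, put $\varpi^3=(\log N_0+3L)/(n|S|)$. By Bernstein's inequality, with probability at least $1-2n^{-3}$, every sample mean of such differences is within

$$C|S|\big(e^{1/2}\varpi^{3/2}+\varpi^3\big)$$

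of its expectation. In step (a), $\log N_0\lesssim\delta^{-\bar b}$ and $|S|=1$. In step (b), conditionally on (a), $\log N_0\lesssim L$ and $|S|\gtrsim\delta^{\bar b}$. So $\varpi\lesssim\delta$ in each of the $o(n)$ fits. With the stated probability, each fit is therefore within $C\delta$ of $\gamma$ in $\|\cdot\|_S$, provided that some candidate is within $O(\delta)$.

This applies to step (a). By orthogonality, $\check A-A$, $\check B-B$ and $\check H\check M-HM$ are $O(\delta)$ in $L_2$. Integrate the last difference over $x$. Both $H$ and $\check H$ are at most $-K^{-2}$, and both $M$ and $\check M$ have unit norm. It follows that $\|\check M-M\|_2\lesssim\delta$, and then that $\|\check H-H\|_2\lesssim\delta$.

Consequently $A+B^Tw_-+H\check M$ is within $C\delta$ of $\gamma$ on every $x$-bin, and $\check A+\check B^Tw_-+\check HM$ is within $C\delta$ of $\gamma$ on every $z$-cube. Taylor's theorem then supplies a good candidate for each fit in (b). The functions $1,w_2,\dots,w_p,\check M$ are orthogonal, and $|\check H|\ge K^{-2}$. Hence each fitted polynomial is within $C\delta$ of the corresponding Taylor polynomial in root mean square, and so also in supremum norm.

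Thus $\|\hat\gamma_y-\gamma\|_\infty\lesssim\delta$. Since $\gamma_y$ is affine in $y$, step (c) gives

$$\sup_{|y|\le\Delta}\|\gamma_y[\tilde q]-\gamma_y[q]\|_\infty\lesssim\delta.$$

We have $q-\rho\tilde q=g_1(\gamma_0[\tilde q]-\gamma_0[q])$. At a point where $\tilde q=y$, we also have $q-\tilde q=g_1(\gamma_y[\tilde q]-\gamma_y[q])$. This proves (i).

Next,

$$q-\rho\tilde q=(\theta-\rho\tilde\theta)+(g_--\rho\tilde g_-)^Tw_-+(m-\rho\tilde m).$$

Integrating over $z$ shows that $\theta-\rho\tilde\theta$ and $g_--\rho\tilde g_-$ are uniformly $O(\delta)$. The same then holds for $m-\rho\tilde m$, for its $x$-average $m-\bar\rho\tilde m$, and for their difference $(\rho-\bar\rho)\tilde m$. Since $\|\tilde m\|_2\ge1/K$, (ii) follows.

The function in (2.6) is therefore uniformly $O(\delta)$, and it is $(\alpha,C)$-smooth. A Taylor expansion on an interval of length $\delta^a$ bounds its $j$th derivative by $C\delta^{1-ja}$. This bounds $\Lambda$. The rest of (iii) follows because $\bar\Theta$ is invariant to scale. ■

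**LEMMA A.2.** *Let $\pi$ be a function on the box with $c\le\pi\le1/c_*$, and put $\mathcal Tu=u-c_*\Pi(\pi u)$ for $u\in\mathcal S$. Then $\Pi(v,v)\lesssim\epsilon^{-\bar b}$. For any bounded $F$, all components of $\Pi F$ are $O(\|F\|_\infty)$. The operator $\mathcal T$ is self-adjoint, and*

$$\|\mathcal T^ku\|_2\le e^{-ck}\|u\|_2,\qquad \|\mathcal T^ku\|_\infty\lesssim e^{-ck}\|u\|_\infty.$$

**Proof.** The coordinates of $\chi$ are bounded and orthogonal, with norms bounded below. Rescale them to be orthonormal. By the two zero-integral restrictions, the three terms of $u$ are orthogonal.

The components of $\Pi F$ are therefore explicit. The scalar is $3\langle F,t/\ell\rangle$. For the second component, integrate $F\chi$ over all coordinates but $x$, project on piecewise polynomials, and subtract the mean of the last coordinate. For the third, integrate $F$ over all coordinates but $z$, project, and subtract the mean. The subtracted means are $O(\|F\|_2)$. The first two claims follow from these formulas and the polynomial norm comparison. Self-adjointness and the $L_2$ bound follow from the bounds on $\pi$.

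Let $|u|_*$ be the sum of $|u_0|$, the largest root mean square of $u_1$ on a bin, and the largest root mean square of $u_2$ on a cube. Then $|u|_*\asymp\|u\|_\infty$.

On a bin, $(\Pi\pi u)_1$ has two parts. The first is the local projection of $(\int\pi\chi\chi^T)u_1$. This is a self-adjoint operator with spectrum in $[c,1/c_*]$, applied to $u_1$ on that bin. The second comes from $u_0$, $u_2$ and the subtracted mean. It is $O(\|u\|_2)$, because $z$ has been integrated out. The same argument applies on each cube, with $x$ and $z$ exchanged. Also $|(\mathcal Tu)_0|\lesssim\|u\|_2$. Thus

$$|\mathcal Tu|_*\le(1-c)|u|_*+C\|u\|_2.$$

Iterate this inequality and use the $L_2$ bound, decreasing $c$ if necessary. ■

**LEMMA A.3.** *Put $\sigma=\sqrt\epsilon$ in the wide design and $\sigma=\ell$ in the narrow design. Suppose that $n^{-1/2}\le\epsilon\to0$ and*

$$\delta+\epsilon\lesssim\sigma,\qquad \sigma+D\lesssim\sqrt\epsilon,\qquad n\ell D\epsilon^{\bar b}/L\to\infty. \tag{A.1}$$

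*Let $\Sigma=L(1+\sigma^2/D)/(n\ell)$. Conditionally on any first stage satisfying Lemma A.1,*

$$\mathrm E(\hat\rho-\bar\rho)^2\lesssim\frac{\epsilon^2+\Sigma}{\ell^2},\qquad \mathrm E\|\hat\Lambda-\Lambda\|^2\lesssim\epsilon^{-2\nu a}\big(\epsilon^2+\Sigma\epsilon^{-a}\big).$$

**Proof.** On the strip, $|q-y|+|q-t|\lesssim\sigma$ by Lemma A.1(i). By (2.3), $\|q-\Pi q\|_\infty\lesssim\epsilon$.

Let $\bar f(v)=\Pr(|Y-y(v)|<D\mid V=v)/(2D)$. For large $n$ it lies in $[1/(2K),K]$. The Lipschitz condition gives

$$\big|\tau-\Pr(Y\le y\mid V)-\bar f\,(q-y)\big|\le K|q-y|\,(|q-y|+D)\lesssim\epsilon.$$

Hence $\mathrm E[\xi(u)\mid V]=\bar f\,(\Pi q-u)+O(\epsilon)$, with a remainder that does not depend on $u$.

Relative to the uniform measure on the box, $V$ has density $2^p\ell f_V/\tilde g_1$, where $f_V$ is its Lebesgue density. Take $\pi=2^pf_V\bar f/\tilde g_1$ in Lemma A.2. The error $e_k=u^{(k)}-\Pi q$ satisfies

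$$e_k=\mathcal Te_{k-1}+\Pi R+\zeta_k,$$

where $R$ is fixed, $\|R\|_\infty\lesssim\epsilon$, and the $\zeta_k$ are martingale differences. Therefore

$$\|\mathrm Ee_k\|_\infty\lesssim\sigma e^{-ck}+\epsilon. \tag{A.2}$$

Put $M_k=\max_{j\le k}\sup_v\mathrm Ee_j(v)^2$. We have $\mathrm E[\xi(u)^2\mid V]\lesssim1+(u-y)^2/D$, and batch $k$ is independent of $e_{k-1}$. So for every fixed $F\in\mathcal S$,

$$\mathrm E\langle F,\zeta_k\rangle^2\lesssim\frac{\|F\|_2^2}{N\ell}\Big(1+\frac{\sigma^2+M_{k-1}}{D}\Big).$$

Martingale orthogonality and the $L_2$ contraction give the same bound for $\operatorname{Var}\langle F,e_k\rangle$. Taking $F=\Pi(\cdot,v)$ yields

$$M_k\le C\sigma^2+\frac{C\epsilon^{-\bar b}}{N\ell D}\big(D+\sigma^2+M_{k-1}\big).$$

The fraction tends to zero by (A.1), so $M_k\lesssim D+\sigma^2$ for all $k$. It follows that

$$\operatorname{Var}\langle F,e_k\rangle\lesssim\Sigma\|F\|_2^2. \tag{A.3}$$

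At the last iterate, (A.2) is $O(\epsilon)$. The functional $u\mapsto u_0$ has bounded norm on $\mathcal S$ for both $L_2$ and $L_\infty$. With $h=\epsilon^a$, the functional $u\mapsto u_1^{(j)}(x_0)$ has norm $O(h^{-j-1/2})$ for $L_2$ and $O(h^{-j})$ for $L_\infty$. Its value at $\Pi q$ differs from $q_1^{(j)}(x_0)$ by $O(\epsilon h^{-j})$. Combining these bounds with (A.2) and (A.3) proves the lemma. ■

We now prepare the lower bounds. Let $V$ be uniform, and put

$$q_*(v)=w_1+(z_1-1/2)/2.$$

Let $U_0$ have distribution function $F_0$ with $F_0(0)=\tau$. Choose its density to be Lipschitz, compactly supported, and equal to a constant $c_0>0$ on $[-8,8]$.

For functions $\eta,\phi$ of $v$ with $|\eta|\le3$ and $1/2\le\phi\le2$, define the law $P[\eta,\phi]$ of one observation as follows. Given $V$, the outcome is censored below with probability $\tau-c_0(\eta+\phi\Delta)$, is censored above with probability $1-\tau+c_0(\eta-\phi\Delta)$, and has density $c_0\phi$ in the window. This law is generated by the index $q=\eta/\phi$ and the error $U=U_0/\phi(V)$. Both censoring probabilities are at least $4c_0$, so the Hellinger distance satisfies

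$$d_H^2\big(P[\eta,\phi],P[\eta',\phi']\big)\lesssim\mathrm E\big\{(\eta-\eta')^2+\Delta(\phi-\phi')^2\big\}. \tag{A.4}$$

The same bound holds conditionally on $V$. Its infinitesimal version bounds the second moment of a score.

Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]$. Given $\epsilon$, put

$$\Gamma(v)=w_2\,\bar x^{\nu}\psi(\bar x),\qquad \bar x=(x-x_0)/\epsilon^a. \tag{A.5}$$

When $g_1\equiv1$, adding $\epsilon\Gamma$ to the index changes one coordinate of $\bar\Theta$ by $\nu!\,\epsilon^{1-\nu a}$.

For a regular grid of mesh $h_Z$ in $[0,1]^d$, let the $\beta_j$ be rescaled translates of one smooth function, indexed by the vertices. Choose them so that $\sum_j\beta_j^2=1$ and $\beta_j$ is supported on the cubes adjacent to vertex $j$.

Every index below has components close to those of $q_*$, with Hölder norms bounded independently of $K$. It belongs to $\mathcal Q$ after the mean of its $z$-component is moved into $\theta$, which leaves $\Theta$ unchanged.

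We use Le Cam's bound in the following form. Suppose two priors each fix the value of a parameter, and the induced laws of the sample have total variation distance bounded away from one. Then the minimax risk is at least a constant times the difference between the two values. For two single laws, $nd_H^2=O(1)$ suffices.

**LEMMA A.4.** *For all $\alpha$, $s$ and $\kappa$, we have $\mathcal R^o(\bar\Theta)\gtrsim\epsilon_o^{1-\nu a}$ and $\mathcal R(\Theta)\gtrsim n^{-r_{sc}(\kappa)}$.*

**Proof.** Start from $P[q_*,1]$. At each $v$, there are three ways to move the quantile by a small amount $e$. We list their costs in squared conditional Hellinger distance.

1. Take $(\eta,\phi)=(q_*+e,1)$, at cost $O(e^2)$.
2. If $|q_*|\ge2|e|>0$, take $(\eta,\phi)=(q_*,\,q_*/(q_*+e))$, at cost $O(\Delta e^2/q_*^2)$.
3. If $|q_*|\ge\Delta+\sqrt{|e|}$, give $Y$ the distribution function $F_0(y-q_*)-c_0e\,\psi\big((y-q_*)/\sqrt{|e|}\big)$, at no cost.

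The third distribution has $\tau$-quantile $q_*+e$, satisfies Assumption 3.2, and is unchanged on the window. Different choices may be made at different $v$.

First take $e=\epsilon\Gamma$ with $\epsilon=\epsilon_o$, which leaves $m$ unchanged. One option is to use choice 3 where possible and choice 1 elsewhere. Another is to use choice 2 where $|q_*|>2\epsilon+\sqrt\Delta$ and choice 1 elsewhere. The better option gives

$$d_H^2\lesssim\epsilon^{2+a}\min\{\Delta+\sqrt\epsilon,\ \epsilon+\sqrt\Delta\}\le\epsilon_o^{2+a}\ell_o\asymp1/n.$$

Next take $e=\varsigma q_*$ with $\varsigma=cn^{-r_{sc}(\kappa)}$, which changes $g_1$ by $\varsigma$. Choice 3 applies where $|q_*|\ge2\Delta+4\varsigma$. Using the cheaper of choices 1 and 2 elsewhere gives

$$d_H^2\lesssim\varsigma^2(\Delta+\varsigma)\min\{(\Delta+\varsigma)^2,\Delta\}.$$

In the three ranges defining $r_{sc}$, this is $O(\varsigma^2\Delta^3)$, $O(\varsigma^5)$ and $O(\varsigma^3\Delta)$, respectively. Each is $O(1/n)$. ■

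**LEMMA A.5.** *If $a<b\le1$ and $\kappa>\kappa^*$, then $\mathcal R(\bar\Theta)\gtrsim(n^c\epsilon_o)^{1-\nu a}$ for some $c>0$.*

**Proof.** Here $\kappa>2\kappa_1$, so $\ell_o\asymp\epsilon_o+\sqrt\Delta$. The quantity $n\ell_o^3\epsilon_o^b$ is of the order of a negative power of $n$. For $\kappa\le2/(3+a)$, this is exactly the condition $\kappa>\kappa^*$. For larger $\kappa$, the quantity has order $\epsilon_o^{b-a}$.

For a small $c>0$, put

$$\epsilon=n^c\epsilon_o,\qquad \ell=n^{4c}\ell_o,\qquad h_Z\asymp(L^3\epsilon)^{1/s}.$$

Then $\ell\to0$, $L^3\epsilon/\ell\to0$ and $\Delta\le\ell^2$. By (3.1),

$$\frac{n\Delta\epsilon^{2+a}}{\ell}\lesssim n^{-c},\qquad n^2\ell^4\epsilon^{2+a}h_Z^d\lesssim L^3n^{20c}\,n\ell_o^3\epsilon_o^b\to0. \tag{A.6}$$

Let the pairs $(\lambda_j,\lambda_j')$ be independent and standard bivariate normal, with correlation $\vartheta\in[0,1/2]$. Define

$$\mu=L^2\epsilon\sum_j\lambda_j\beta_j,\qquad \mu'=L^{-2}\sum_j\lambda_j'\beta_j,\qquad q=q_*+\mu+\vartheta\epsilon\Gamma.$$

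Put $\phi=\exp(-\Gamma\mu')$ where $|q_*|\le\ell$, and $\phi=q_*/q$ elsewhere. Put $\eta=\phi q$.

Weight the prior by

$$G=\prod_j\psi\big(\lambda_j/(2L)\big)\,\psi\big(\lambda_j'/(2L)\big).$$

On the support of $G$, these choices define members of $\mathcal P$. Also $G=1$ except on an event of probability $O(n^Ce^{-L^2/2})$.

Let $\mathsf p$ be the density of one observation under $P[\eta,\phi]$, and let

$$\mathcal D=\partial_\vartheta+\sum_j\partial_{\lambda_j}\partial_{\lambda_j'}.$$

The derivative of the bivariate normal density in its correlation equals its mixed second derivative (Plackett, 1954). Integration by parts therefore gives

$$\frac{d}{d\vartheta}\,\mathrm E_\vartheta\Big[G\prod_i\mathsf p_i\Big]=\mathrm E_\vartheta\Big[\mathcal D\Big(G\prod_i\mathsf p_i\Big)\Big]. \tag{A.7}$$

As functions of the sample, the terms in which $G$ is differentiated have total $L_1$ norm $O(n^Ce^{-L^2/2})$. The remaining term is

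$$\mathrm E_\vartheta\Big[G\prod_i\mathsf p_i\,\Big\{\sum_i\frac{\mathcal D\mathsf p_i}{\mathsf p_i}+\epsilon\sum_{i\ne k}J(Z_i,Z_k)\,S_iS_k'\Big\}\Big], \tag{A.8}$$

where $S=\partial_\mu\log\mathsf p$, $S'=\partial_{\mu'}\log\mathsf p$ and $J(z,z')=\sum_j\beta_j(z)\beta_j(z')$. We have $|J|\le1$, and $J$ vanishes unless $\|z-z'\|\lesssim h_Z$.

Fix the latent variables. Each of $\mathcal D\mathsf p/\mathsf p$, $S$ and $S'$ has mean zero given $V$. Where $|q_*|\le\ell$, we have $\mathcal D\phi=0$ and

$$\mathcal D\eta=\epsilon\Gamma\phi-\epsilon\Gamma\phi\sum_j\beta_j^2=0.$$

Elsewhere, $\mathcal D\eta=0$ and $|\mathcal D\phi|\lesssim\epsilon|\Gamma/q_*|$. Since $\mathsf p$ is affine in $(\eta,\phi)$,

$$\mathrm E(\mathcal D\mathsf p/\mathsf p)^2\lesssim\Delta\epsilon^{2+a}/\ell.$$

In the same way,

$$\mathrm E[S^2\mid Z]\lesssim\ell+\Delta/\ell\lesssim\ell,\qquad \mathrm E[S'^2\mid Z]\lesssim\epsilon^a\ell(\ell^2+\Delta)\lesssim\epsilon^a\ell^3.$$

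The double sum in (A.8) is a degenerate U-statistic. The expression in braces therefore has second moment

$$O\big(n\Delta\epsilon^{2+a}/\ell+n^2\ell^4\epsilon^{2+a}h_Z^d\big),$$

which tends to zero by (A.6). Thus the $L_1$ norm of (A.7) tends to zero uniformly in $\vartheta$.

The normalized mixtures at $\vartheta=0$ and $\vartheta=1/2$ consequently have total variation distance $o(1)$. Their values of $\bar\Theta$ differ by at least $\epsilon^{1-\nu a}/2$. ■

The next lemma is a standard nonvanishing result from the theory of cluster expansions (see Scott and Sokal, 2005). We include its proof.

**LEMMA A.6.** *Let complex random variables $T_Q$ be indexed by the cubes of a grid in $[0,1]^d$. Suppose that $T_Q$ depends only on independent variables $\lambda_j$ attached to the vertices of $Q$. There is $c_d>0$ such that $\max_Q|T_Q|\le c_d$ implies $\mathrm E\prod_Q(1+T_Q)\ne0$.*

**Proof.** Call two cubes adjacent if they share a vertex. Each cube has at most $k_d=3^d$ neighbours, counting itself. For a set $S$ of cubes, put $\mathcal Z(S)=\mathrm E\prod_{Q\in S}(1+T_Q)$. We show by induction on $|S|$ that

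$$|\mathcal Z(S)|\ge|\mathcal Z(S\setminus Q)|/2>0\qquad\text{for every }Q\in S.$$

Expand the product, and group the terms containing $T_Q$ by the connected component $\mathcal C$ of $Q$. By independence,

$$\mathcal Z(S)-\mathcal Z(S\setminus Q)=\sum_{\mathcal C}\mathrm E\Big[\prod_{Q'\in\mathcal C}T_{Q'}\Big]\,\mathcal Z\big(S\setminus\mathcal N(\mathcal C)\big),$$

where $\mathcal N(\mathcal C)$ consists of $\mathcal C$ and its neighbours. By induction, the last factor has modulus at most $2^{k_d|\mathcal C|}|\mathcal Z(S\setminus Q)|$.

There are at most $k_d^{2k}$ connected sets of size $k$ containing $Q$, as one sees by walking around a spanning tree. With $c_d=1/(3k_d^22^{k_d})$, the right side has modulus at most

$$|\mathcal Z(S\setminus Q)|\sum_{k\ge1}3^{-k}=|\mathcal Z(S\setminus Q)|/2.\qquad■$$

**LEMMA A.7.** *Let $\kappa\ge(2+b)/(3+b)$ and $\epsilon=n^{-1/(3+b)}L^{-6}$. Let $\Gamma$ be either (A.5) or $w_2$. There are two priors on $\mathcal P$, supported on indices of the forms $q_*+\mu(z)+\epsilon\Gamma$ and $q_*+\mu(z)-\epsilon\Gamma$, respectively, whose laws for the sample have total variation distance $o(1)$.*

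**Proof.** *Step 1: the priors.* Put $\sigma=L^5\epsilon$ and $h_Z\asymp\sigma^{1/s}$, so that $n\sigma^3h_Z^d\lesssim L^{-2}$. Let the $\lambda_j$ be independent, each the average of $M=\lceil L^3\rceil$ independent uniform variables on $[-1,1]$. Define

$$\mu=\sigma\sum_j\lambda_j\beta_j^2,\qquad u=q_*+\mu,\qquad q^\pm=u\pm\epsilon\Gamma,$$

and

$$\eta^\pm=q_*+I\{|q_*|\le4\sigma\}\Big\{\mu\pm\frac{\epsilon\Gamma}{\cos(\Gamma/4)}\cos\frac{u}{4\epsilon}\Big\}. \tag{A.9}$$

Where $|q_*|\le4\sigma$, regard $\eta^\pm$ as a function of $u$ with $\Gamma$ fixed. It vanishes at $u=\mp\epsilon\Gamma$ and has slope in $[1/2,3/2]$. Elsewhere, $|q^\pm-q_*|\le|q_*|/2$. Hence $\phi^\pm=\eta^\pm/q^\pm$, taken to be one where $q^\pm=0$, lies in $[1/2,2]$. So $P[\eta^\pm,\phi^\pm]$ is generated by a member of $\mathcal P$ with index $q^\pm$.

We have $\mathrm E(\phi^\pm-1)^2\lesssim\sigma$ and $n\Delta\sigma\to0$. By (A.4), replacing $\phi^\pm$ by one changes the law of the sample by $o(1)$ in total variation, uniformly in $\lambda$. It therefore suffices to compare the mixtures of $P[\eta^\pm,1]^{n}$.

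Relative to $P[q_*,1]$, observation $i$ has likelihood ratio $1+A_i^\pm(\lambda)$, where

$$A_i^\pm=B_i\,(\eta^\pm-q_*)(V_i).$$

Here $B_i$ is zero for an uncensored outcome. For an outcome censored above or below, it is $c_0$ or $-c_0$, respectively, divided by the baseline probability of that event. Thus $|B_i|\le1/4$ and $|A_i^\pm|\le\sigma$.

Define the polynomials

$$\mathcal Z^\pm(\zeta)=\mathrm E_\lambda\prod_{i=1}^n\big(1+\zeta A_i^\pm\big)=\sum_kc_k^\pm\zeta^k.$$

The two mixture likelihood ratios are $\mathcal Z^+(1)$ and $\mathcal Z^-(1)$.

*Step 2: the low coefficients nearly agree.* Let $k\le k_0=\lceil3L\rceil$, and expand a product of $k$ factors $A_i^\pm$ using (A.9). Terms with an even number of cosines are the same for both signs.

Every other term is a linear combination, with total absolute weight at most one, of expressions $\mathsf m(\lambda)e^{\mathrm i\omega^T\lambda}$. Here $\mathsf m$ is a monomial of degree at most $k$, and

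$$\omega_j=\frac{\sigma}{4\epsilon}\sum_i\pm\beta_j(Z_i)^2,$$

where the sum has an odd number of terms. Since $\sum_j\beta_j^2=1$, we have $|\sum_j\omega_j|\ge L^5/4$. At most $2^dk_0$ of the $\omega_j$ are nonzero, so one of them has modulus at least $eM$.

Expand the power of that $\lambda_j$ in terms of its $M$ uniform summands. In each resulting term, at least $M-k$ summands appear only in the exponential. Each of these contributes a factor of modulus at most $M/|\omega_j|\le1/e$. Consequently, for every sample,

$$|c_k^+-c_k^-|\le2(2n)^ke^{-(M-k)}\le\iota:=e^{-L^3/2},\qquad k\le k_0. \tag{A.10}$$

*Step 3: there are no zeros in $|\zeta|\le2$.* For a small constant $c'>0$, let $\mathcal E$ be the event that

$$\Big|\sum_{Z_i\in Q}A_i^\pm(\lambda)\Big|+\sum_{Z_i\in Q}A_i^\pm(\lambda)^2\le c'$$

for both signs, every grid cube $Q$ and every $\lambda$ with coordinates in $[-1,1]$.

Under any component of either mixture, $|\mathrm E[B_i\mid V_i]|\lesssim\sigma$. For fixed $Q$ and $\lambda$, both sums thus have mean and variance $O(n\sigma^3h_Z^d)=O(L^{-2})$. By Bernstein's inequality, the left side exceeds $c'/2$ with probability at most $Ce^{-cL^2}$.

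The sums depend on only $2^d$ coordinates of $\lambda$ and are $Cn$-Lipschitz in them. A union bound over the polynomially many cubes and an $n^{-2}$-net gives $\Pr(\mathcal E)\to1$, uniformly over the components.

On $\mathcal E$, for $|\zeta|\le2$,

$$\Big|\sum_{Z_i\in Q}\log(1+\zeta A_i^\pm)\Big|\le4c'.$$

Choose $c'$ with $e^{4c'}-1\le c_d$, and apply Lemma A.6 to $T_Q=\prod_{Z_i\in Q}(1+\zeta A_i^\pm)-1$. This shows that $\mathcal Z^\pm(\zeta)\ne0$.

*Step 4: comparison at $\zeta=1$.* Let $s_k^\pm$ be the sum of the $k$th powers of the reciprocal roots of $\mathcal Z^\pm$. On $\mathcal E$,

$$|s_k^\pm|\le n2^{-k},\qquad \log\mathcal Z^\pm(1)=-\sum_{k\ge1}s_k^\pm/k.$$

Newton's identities state that $s_k=-kc_k-\sum_{j=1}^{k-1}c_js_{k-j}$. Since $|c_j^\pm|\le n^j$, (A.10) implies

$$|s_k^+-s_k^-|\le2kn\iota+\sum_{j=1}^{k-1}n^j\,|s_{k-j}^+-s_{k-j}^-|,\qquad k\le k_0.$$

Induction gives $|s_k^+-s_k^-|\le(4n)^k\iota$. Therefore, on $\mathcal E$,

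$$\big|\log\mathcal Z^+(1)-\log\mathcal Z^-(1)\big|\le k_0(4n)^{k_0}\iota+2n2^{-k_0}\to0.$$

The ratio of the two mixture densities thus tends to one uniformly on an event whose probability tends to one. ■

**Proof of Theorem 3.2.** Lemmas A.4 and A.5 give the lower bounds. Lemma A.1(iii) gives the upper bound in (ii). It also gives the upper bound in (i) when $b\le a$ and $\kappa\ge2/(3+a)$.

Because $a\le\bar b\le1$, direct calculation gives

$$2\kappa_1\le\kappa^*\le2/(3+\bar b),$$

with equality on the right when $\bar b=a$. So it remains to treat $\kappa\le\kappa^*$ with $\kappa<2/(3+a)$. Take $\epsilon=L^2\epsilon_o$, and note that $\delta\le Ln^{-1/4}\le\sqrt\epsilon$.

If $\kappa\le\kappa_1$, use the wide design. Then $D\gtrsim\sqrt{\epsilon_o}$ and $n\ell\asymp\epsilon_o^{-2-a}$. So (A.1) holds and $\Sigma\lesssim L\epsilon_o^{2+a}$.

If $\kappa>\kappa_1$, use the narrow design with

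$$\ell=L\sqrt{\min\{\epsilon_o,\Delta\}}\asymp L\ell_o.$$

Then $\ell+D\lesssim\sqrt\epsilon$. We have $\delta\lesssim\ell$ because $\kappa\le2/(3+\bar b)$, and $\epsilon\lesssim\ell$ because $\kappa<2/(3+a)$. Moreover,

$$n\ell D\epsilon^{\bar b}/L\asymp L^{2\bar b}\,\Delta\,\epsilon_o^{\bar b-2-a}\gtrsim L^{2\bar b}.$$

For $\kappa\le2\kappa_1$, the last inequality follows from $\Delta\gtrsim\epsilon_o$. For larger $\kappa$, it is the condition $\kappa\le\kappa^*$. So (A.1) holds and $\Sigma\lesssim L^2\epsilon_o^{2+a}$.

In both designs, $\Sigma\lesssim\epsilon^{2+a}$ and $\delta+\epsilon\lesssim\ell$. Lemmas A.1 and A.3 give

$$\mathrm E\big\|\hat\Lambda/\hat\rho-\Lambda/\bar\rho\big\|\lesssim\epsilon^{1-\nu a}+\delta^{1-\nu a}\epsilon/\ell\lesssim\epsilon^{1-\nu a}.$$

Finally, $\Theta[\tilde q]+\Lambda/\bar\rho=\Theta/\bar\rho$ is bounded and has first coordinate at least $K^{-3}$. The same error bound therefore holds for the estimator of $\bar\Theta$. ■

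**Proof of Theorem 3.1.** The vector $\bar\Theta$ is a Lipschitz function of $\Theta$, so Lemma A.4 gives both lower bounds. It suffices to bound $\mathcal R^o(\Theta)$ from above.

Restrict $\mathcal Q$ to the known $m$, and omit the fits on $z$-cubes. Lemma A.1 then holds with $a$ in place of $\bar b$. Its part (ii) gives $|\bar\rho-1|\lesssim\delta$, because $\tilde m=m$. Thus $\Theta[\tilde q]$ attains the stated rate when $\kappa\ge2/(3+a)$.

For smaller $\kappa$, note that $q_2=(1-\bar\rho)m$, and restrict $u_2$ to multiples of $m$. In Lemma A.2 this scalar block is treated like $u_0$. Lemmas A.2 and A.3 then hold with $a$ in place of $\bar b$, and $\kappa^*$ becomes $2/(3+a)$. Use the tuning in the preceding proof.

By (A.2) and (A.3), the coefficient of $m$ estimates $1-\bar\rho$ with error $O(\epsilon)$. Substitute the resulting estimate of $\bar\rho$, together with $\hat\Lambda$, into $\Theta=\bar\rho\,\Theta[\tilde q]+\Lambda$. The error is $O(\epsilon^{1-\nu a})$. ■

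**Proof of Theorem 3.3.** The lower bound follows from Lemma A.4 and $\mathcal R(\bar\Theta)\lesssim\mathcal R(\Theta)$. For $\kappa\ge1$, the risk is thus bounded above and away from zero.

For $\kappa<1$, estimate $\bar\rho$ by a separate run of (2.5).

- If $\kappa\le1/5$, use the wide design with $\epsilon=L^2(n\Delta)^{-1/2}$. Then $D\gtrsim(n\Delta)^{-1/4}$ and $\sqrt\epsilon\ge\delta$.
- If $1/5<\kappa<1$, use the narrow design with $\ell=Ln^{-r_{sc}(\kappa)}$ and $\epsilon=\ell^2$. Then $\delta+\Delta\lesssim\ell$, $n\ell^5\ge L^5$ and $n\Delta\ell^3\gtrsim L^3$.

In both cases (A.1) holds and $\Sigma\lesssim\epsilon^2$. Lemma A.3 gives

$$\mathrm E|\hat\rho-\bar\rho|\lesssim\epsilon/\ell\lessapprox n^{-r_{sc}(\kappa)}.$$

Now $g_1(x_0)=\bar\rho\,\tilde g_1(x_0)+\Lambda_1$, where $\Lambda_1$ is the first coordinate of $\Lambda$. If $\kappa>1/5$, then $|\Lambda_1|\lesssim\delta\lessapprox n^{-r_{sc}(\kappa)}$, so this term can be ignored. If $\kappa\le1/5$, the run in the proof of Theorem 3.2, applied with $\nu=0$, estimates $\Lambda_1$ with error $\lessapprox\epsilon_o$. By Lemma A.4, $\epsilon_o\lesssim\mathcal R(\bar\Theta)$.

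Multiplying the estimate of $g_1(x_0)$ by a nearly minimax estimate of $\bar\Theta$ proves the upper bound. It tends to zero for $\kappa<1$, by Lemma A.1(iii). ■

**Proof of Corollary 3.4.** For $\kappa\le\kappa^*$, combine Theorems 3.2 and 3.3. For $\kappa>\kappa^*>1/5$,

$$r_{sc}(\kappa)\le\frac15\le\frac{1-\nu a}{3+\bar b}\le(1-\nu a)\,r_o(\kappa),$$

so the scale term dominates by Lemma A.1(iii). Comparing the piecewise linear exponents shows that $r_{sc}(\kappa)\ge r_o(\kappa)$ exactly when $\kappa\le a/(4+3a)=1/(4\alpha+3)$. ■

**Proof of Theorem 4.1.** Lemma A.1(iii) gives the upper bound. Lemma A.7 with (A.5) gives the lower bound when $b\ge a$. When $a>b$, Lemma A.4 gives it, because $\kappa>2/3>2/(3+a)$. ■

**Proof of Theorem 4.2.** Apply step (a) to a net of the partially linear class, with $\delta=Ln^{-1/(3+b)}$. The logarithm of the size of this net is $O(\delta^{-b})$. The proof of Lemma A.1 gives $\|\check B-B\|\lesssim\delta$ for the constant vector $B=-g_-/g_1$.

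For the lower bound, use Lemma A.7 with $\Gamma=w_2$. The two priors have uniform covariates and $g_2/g_1=\pm n^{-1/(3+b)}L^{-6}$. ■

**Proof of Proposition 4.3.** Modify Lemma A.7, with $\Gamma=w_2$, by taking

$$\sigma=L^{-1}n^{-1/\{2+b+1/(1+\varrho)\}},\qquad \ell=\sigma^{1/(1+\varrho)},\qquad \epsilon'=4\sigma/L^5,\qquad \epsilon=(\sigma/L^5)^{1+\varrho}.$$

Replace (A.9) by

$$\eta^\pm=q_*+\psi(q_*/\ell)\{\mu\pm A\cos(u/\epsilon')\},\qquad A=\frac{\epsilon w_2}{\cos(\epsilon w_2/\epsilon')}.$$

Then $\phi^\pm=\eta^\pm/q^\pm$ satisfies

$$\phi^\pm-1=\pm\psi(q_*/\ell)\,A\,\frac{\cos(u/\epsilon')-\cos(\epsilon w_2/\epsilon')}{u\pm\epsilon w_2}+\{1-\psi(q_*/\ell)\}\,\frac{q_*-q^\pm}{q^\pm}.$$

The fraction in the first term is a divided difference of a cosine, extended by continuity. That term has supremum $O(\epsilon'^{\,\varrho})$ and Lipschitz constant $O(\epsilon'^{\,\varrho-1})$. The second term has supremum $O(\ell^\varrho)$ and Lipschitz constant $O(\ell^{\varrho-1})$, because $s\ge1+\varrho$ implies $h_Z\gtrsim\ell$.

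Both terms therefore tend to zero uniformly and have bounded $\varrho$-Hölder norm. It follows that the density of $U_0/\phi^\pm(v)$ satisfies the additional restriction.

In Step 2 of Lemma A.7 the frequencies are unchanged, and $\psi(q_*/\ell)$ and $A$ do not depend on $\lambda$. In Step 3, $n\sigma^3h_Z^d$ is replaced by $n\sigma^2\ell h_Z^d\lesssim L^{-2}$. Step 4 is unchanged. The risk is thus at least a constant times $\epsilon$.

Finally, $1/(1+\varrho)>1-\varrho$. So $b\ge4\varrho$ implies $2+b+1/(1+\varrho)>3(1+\varrho)$, which proves the last claim. ■
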